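\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage{booktabs}
\usepackage{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\T}{\text{T}}
\newcommand{\NN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{\bf On the Price of Stability for Extended BB-like Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu's LEFT and RIGHT step sizes enlarge the range between the two Barzilai-Borwein (BB) step sizes. We determine how fast gradient descent can be, under any choice of steps from this range, if the gradient norm never exceeds $M$ times an earlier value. We consider strictly convex quadratics of fixed dimension $n$ and condition number $\kappa$, and runs that never annihilate an extreme eigencomponent of the gradient. For $M=1$, the asymptotic number of iterations per digit is of order $\kappa$ even for the most favorable matrix, starting point and steps. For fixed $M>1$ and $n\ge3$, this best-case cost has exact order $\kappa$ between LEFT and BB1, $\kappa^{2/7}$ between BB1 and BB2, and $\kappa^{1/2^{n-1}}$ between LEFT and RIGHT. The improvement is due to the shorter step size alone. For $n=2$ and $M=1$ we also find the sharp constant: as $\kappa\to\infty$, the largest speed-up over the worst-case rate of steepest descent tends to $(85+50\sqrt3)/88\approx1.95$. The matching examples are periodic runs built with knowledge of the spectrum.
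\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite with condition number $\kappa>1$. We minimize $f(\x)=\frac12(\x-\x_*)^{\T}A(\x-\x_*)$ by the iteration
\begin{equation}\label{equ:GD}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=\nabla f(\x_k),\quad \alpha_k>0,\quad k\ge0.
\end{equation}
With $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}$, the scalars of Barzilai and Borwein \cite{BB} are
\[
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}}\ \le\ \alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}}.
\]
Both give $R$-linear convergence \cite{Raydan,DaiLiao}, and many later rules select a scalar between them, for example \cite{ZGD,DHL}. The BB gradient norms oscillate strongly, and experience suggests that suppressing the oscillation destroys the speed \cite{Fletcher}.

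Xu \cite{Xu} went beyond both ends of this interval with the LEFT and RIGHT scalars
\[
\alpha_k^{L}=\frac{\alpha_k^{BB1}}{1+\sin\theta_k},\qquad \alpha_k^{R}=(1+\sin\theta_k)\,\alpha_k^{BB2},\qquad\theta_k=\angle(\sss_{k-1},\yy_{k-1}),
\]
and their truncations $\alpha_k^{ML}=\max\{\alpha_{k-1}^{BB1},\alpha_k^L\}$ and $\alpha_k^{MR}=\min\{\alpha_{k-1}^{BB2},\alpha_k^R\}$. In \cite{Xu}, a method is called stable if its gradient norm is monotone. The analysis there takes $n=2$ and replaces $1+\sin\theta_k$ by a constant $p$. For large $\kappa$ it finds a stable regime for LEFT when $p\in[1.5,2)$, and none for RIGHT. At the stable equilibrium, however, $\|\g_k\|$ contracts by $(\kappa-1)/(\kappa+1)$, the worst-case factor of steepest descent. Could a better choice within $[\alpha_k^L,\alpha_k^R]$ be both stable and fast?

We answer this question for all selection rules at once. A sequence generated by \eqref{equ:GD} is called a \emph{run}. It is \emph{$M$-stable}, where $M\ge1$, if
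\[
\|\g_j\|\le M\|\g_k\|\qquad\text{for all }j\ge k.
\]
Thus $M=1$ is the stability of \cite{Xu}. A run is \emph{nondegenerate} if the projections of $\g_k$ onto the two extreme eigenspaces of $A$ never vanish, as is also assumed in \cite{Xu}. Its \emph{cost} is
\[
N=\frac1{1-\varrho},\qquad \varrho=\liminf_{k\to\infty}\|\g_k\|^{1/k}.
\]
A large cost $N$ means that about $N$ iterations are needed asymptotically to reduce $\|\g_k\|$ by the factor $e$.

Let $\NN_{\rm long}$, $\NN_{\rm BB}$ and $\NN_{\rm ext}$ be the infima of $N$ over all $n\times n$ matrices $A$ with condition number $\kappa$ and all nondegenerate $M$-stable runs whose scalars $\alpha_k$, $k\ge1$, lie in the ranges below. For fixed $n\ge3$ and fixed $M$, we prove the following orders as $\kappa\to\infty$.
\begin{center}
\begin{tabular}{llcc}
\toprule
&range of $\alpha_k$&$M=1$&$M>1$\\
\midrule
$\NN_{\rm long}$&$[\alpha_k^{L},\alpha_k^{BB1}]$&$\Theta(\kappa)$&$\Theta(\kappa)$\\[2pt]
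$\NN_{\rm BB}$&$[\alpha_k^{BB1},\alpha_k^{BB2}]$&$\Theta(\kappa)$&$\Theta(\kappa^{2/7})$\\[2pt]
$\NN_{\rm ext}$&$[\alpha_k^{L},\alpha_k^{R}]$&$\Theta(\kappa)$&$\Theta(\kappa^{1/2^{n-1}})$\\
\bottomrule
\end{tabular}
\end{center}
For the extended range we obtain the whole trade-off. For all $n\ge2$, $\kappa>1$ and $M\ge1$,
\begin{equation}\label{equ:tradeoff}
\NN_{\rm ext}\asymp\max\{1,B\},\qquad B=\frac{\kappa}{\big(1+(M^2-1)\kappa\big)^{1-2^{1-n}}},
\end{equation}
with constants depending only on $n$. In fixed dimension, therefore, a monotone gradient norm permits only a constant-factor gain over the equilibrium of \cite{Xu}. Once a rise of even one percent is tolerated, the RIGHT extension improves the exponent for $n\ge3$, whereas the LEFT extension does not.

The closest lower bounds that we know concern one rule on selected problems. Li and Sun \cite{LiSun} give a BB1 orbit with factor $(\kappa-1)/(\kappa+1)$ (see also \cite{Dai}), and Yang and Yuan \cite{YY} prove that this is the exact worst case for BB1 and BB2. Li, Jiang and Hong \cite{LJH} construct open sets of problems with $n\ge4$ on which BB1 is not superlinear. The growth of high eigencomponents after a long step, which drives our proofs, is well known \cite{Fletcher}, and it is used in \cite{ZGY} to order spectral steps. For predetermined schedules on smooth convex functions, the overshoot caused by long steps is exploited in \cite{KS,TFZH}. Our lower bounds are best-case statements: they hold for every matrix and every nondegenerate $M$-stable run in the range, even if the steps are chosen with full knowledge of $A$.

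Section \ref{sec:basic} derives the basic inequalities, and Section \ref{sec:lower} proves the three lower bounds. Section \ref{sec:examples} constructs matching runs. Section \ref{sec:plane} finds the sharp constant for $n=2$ and $M=1$. Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $\gamma=M^2-1$. We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\sim b$ if $a/b\to1$.

\section{Derivation of the basic inequalities}\label{sec:basic}
A step of \eqref{equ:GD} acts as a scalar on each eigenspace of $A$. After scaling and merging equal eigenvalues, we may therefore assume that
\[
A=\operatorname{diag}\{\lambda_1,\ldots,\lambda_n\},\qquad\kappa=\lambda_1>\cdots>\lambda_n=1,\qquad \g_{k+1}^{(i)}=(1-\lambda_i/\alpha_k)\,\g_k^{(i)}.
\]
Merging lowers $n$, which only strengthens our lower bounds. Put
\[
e_i(k)=\lambda_i(\g_k^{(i)})^2,\qquad E_k=\sum_ie_i(k),\qquad m_k=\frac{E_k}{\|\g_k\|^2},\qquad h_k=\frac{\sum_i\lambda_ie_i(k)}{E_k}.
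\]
Then $1\le m_k\le h_k\le\kappa$, and
\[
\alpha_{k+1}^{BB1}=m_k,\qquad\alpha_{k+1}^{BB2}=h_k,\qquad\sin^2\theta_{k+1}=1-m_k/h_k.
\]

\begin{property}\label{prop:basic}
Every nondegenerate $M$-stable run satisfies
\begin{gather}
h_k\le2\alpha_k+\gamma\alpha_k^2/m_k,\label{equ:h}\\
E_{k+1}\ge(h_k/\alpha_k-1)^2E_k,\qquad m_j\ge M^{-2}m_kE_j/E_k\quad(j\ge k).\label{equ:E}
\end{gather}
Moreover, $\limsup_k\alpha_k\ge\kappa/2$. If $\alpha_k\ge\beta$ for all large $k$, then $N\ge\beta$.
\end{property}
\begin{proof}
The identity $\|\g_{k+1}\|^2-\|\g_k\|^2=E_k(h_k-2\alpha_k)/\alpha_k^2$ gives \eqref{equ:h}. The two parts of \eqref{equ:E} are Jensen's inequality and $M$-stability. If $\limsup_k\alpha_k<\kappa/2$, then $|\g_k^{(1)}|\to\infty$, which stability forbids. Finally, $N\ge1$ always holds, and for $\beta>1$ the component $\g_k^{(n)}$ gives $\varrho\ge1-1/\beta$.
\end{proof}

\begin{remark}
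A tail of a run is a run, so our bounds on $N$ need stability only from some iteration onward. They also apply to degenerate runs that do not terminate, with $\kappa$ replaced by the ratio of the extreme eigenvalues whose components survive.
\end{remark}

\section{Convergence and Stability analysis}\label{sec:lower}
In this section every run is nondegenerate and $M$-stable. Only upper bounds on $\alpha_k$ are assumed, so arbitrarily long steps are allowed. The common mechanism is that $\alpha_k$ must keep returning to the scale $\kappa$, while stability and the one-step delay restrict how it can climb back.

\subsection{Analysis of the long range}
\begin{theorem}\label{thm:long}
Suppose that $\alpha_k\le\alpha_k^{BB1}$ for all $k\ge1$, or that $\alpha_k=\alpha_k^{ML}$ for all $k\ge2$. Then
\[
N\ge\frac{\kappa}{(4M^2+4)^{n-1}}.
\]
\end{theorem}
\begin{proof}
Let $G=4(2+\gamma)=4M^2+4$. We may assume $\kappa>G^{n-1}$. Take the first $j$ with $\lambda_j\ge G\lambda_{j+1}$, and put $a=\lambda_{j+1}$ and $b=\lambda_j\ge\kappa/G^{n-2}$. The polynomial $(2+\gamma)t^2-(a+b)t+ab$ has real roots. It is positive at $b/2$, which lies to the right of its vertex. Its larger root $\beta$ thus satisfies $2b/G\le\beta<b/2$.

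Since $(\lambda_i-a)(\lambda_i-b)\ge0$ for all $i$, we have $m_kh_k\ge(a+b)m_k-ab$. Together with \eqref{equ:h}, this gives
\begin{equation}\label{equ:trap}
\alpha_k<\beta\quad\Longrightarrow\quad m_k\le\frac{ab+\gamma\alpha_k^2}{a+b-2\alpha_k}<\frac{ab+\gamma\beta^2}{a+b-2\beta}=\beta.
\end{equation}
In the first case $\alpha_{k+1}\le m_k$. One scalar below $\beta$ would then force all later ones below $\beta<\kappa/2$, contrary to Property \ref{prop:basic}. Hence $N\ge\beta$.

In the second case $\frac12\max\{m_{k-2},m_{k-1}\}\le\alpha_k\le\max\{m_{k-2},m_{k-1}\}$. If $\alpha_k<\beta/2$, then $m_{k-2},m_{k-1}<\beta$, and \eqref{equ:trap} again keeps all later scalars below $\beta$. Hence $N\ge\beta/2\ge\kappa/G^{n-1}$.
\end{proof}

\begin{remark}\label{rem:eq}
Let $\g_0$ have equal extreme components and no others, and take $\alpha_k\equiv(\kappa+1)/2$. This is the BB1 orbit of \cite{Dai,LiSun}. It is $1$-stable, lies in all three ranges, and has $N=(\kappa+1)/2$. Thus $\NN_{\rm long}=\Theta(\kappa)$. For $n=2$ and $M=1$, the root above is $\beta=(\kappa+1+\sqrt{\kappa^2-6\kappa+1})/4$, so $\NN_{\rm long}=\kappa/2+O(1)$. The stable equilibrium of \cite{Xu} is therefore asymptotically optimal among monotone planar runs with long steps.
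\end{remark}

\subsection{Analysis of the extended range}
Here we assume that $\alpha_k\le p\,\alpha_k^{BB2}$ for all $k\ge1$, where $p\ge1$ is a constant. The value $p=2$ covers the whole interval $[\alpha_k^L,\alpha_k^R]$ and the MR method. For $b>0$, let $\beta(b)$ be the positive root $t$ of
\begin{equation}\label{equ:beta}
(6p+1)t+3p\gamma t^2=b.
\end{equation}

\begin{lemma}\label{lem:gap}
If $a<b$ are consecutive eigenvalues and $\beta(b)\ge2pa$, then $\alpha_k\ge\beta(b)$ for all $k$.
\end{lemma}
\begin{proof}
We have $\beta(b)\le\kappa/7$. If the conclusion fails, Property \ref{prop:basic} provides an index $k$ with
\[
\alpha:=\alpha_k<\beta(b)\le\alpha':=\alpha_{k+1}.
\]
Put $z=2\alpha+\gamma\alpha^2$. By \eqref{equ:h}, $2a\le\alpha'/p\le h_k\le z$. Hence
\[
\sum_{\lambda_i\ge b}\lambda_ie_i(k)\ge(h_k-a)E_k\ge\frac{\alpha'}{2p}E_k.
\]
The polynomial $P(\lambda)=(1-\lambda/\alpha)(1-\lambda/\alpha')$ satisfies
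\[
P(\lambda)-1=\frac{\lambda(\lambda-\alpha-\alpha')}{\alpha\alpha'}\ge-\frac{2\lambda}{\alpha}\qquad(\lambda>0).
\]
Writing $P^2-1=(P-1)^2+2(P-1)$, we obtain
\[
\gamma E_k\ge\|\g_{k+2}\|^2-\|\g_k\|^2\ge\frac{(b-\alpha-\alpha')_+^2}{2p\alpha^2\alpha'}E_k-\frac4\alpha E_k.
\]
Thus $(b-\alpha-\alpha')_+^2\le2p\alpha'(4\alpha+\gamma\alpha^2)\le4p^2z^2$, and so
\[
b\le\alpha+3pz=(6p+1)\alpha+3p\gamma\alpha^2.
\]
This contradicts $\alpha<\beta(b)$.
\end{proof}

\begin{theorem}\label{thm:ext}
If $\alpha_k\le p\,\alpha_k^{BB2}$ for all $k\ge1$, then $N\ge(20p^2)^{1-n}B$, with $B$ as in \eqref{equ:tradeoff}. If this bound exceeds $1$, it is also a lower bound for every $\alpha_k$.
\end{theorem}
\begin{proof}
Let $Y=1+\gamma b$. At $t=b/(7p\sqrt Y)$, the left side of \eqref{equ:beta} is at most $b\big(Y^{-1/2}+\frac3{49}(1-Y^{-1})\big)\le b$. Therefore
\[
\frac{\beta(b)}{2p}\ge F(b):=\frac{b}{14p^2\sqrt{1+\gamma b}},
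\]
and $F$ is increasing. Put $X=1+\gamma\kappa$ and $c_j=(20p^2)^{-j}\kappa X^{2^{-j}-1}$. The sequence $c_j$ decreases. Since $1+\gamma c_j\le2X^{2^{-j}}$ and $14\sqrt2<20$, we have $F(c_j)\ge c_{j+1}$.

The claimed bound is $c_{n-1}$, and we may assume $c_{n-1}>1=\lambda_n$. As $\lambda_1=c_0$, some $j$ satisfies $\lambda_j\ge c_{j-1}$ and $\lambda_{j+1}<c_j$. Then $\beta(\lambda_j)\ge2pc_j>2p\lambda_{j+1}$, and Lemma \ref{lem:gap} gives $\alpha_k\ge c_j\ge c_{n-1}$ for all $k$.
\end{proof}

For $M=1$ we have $B=\kappa$. With Remark \ref{rem:eq}, this proves the column $M=1$ of the table.

\subsection{Analysis of the original BB range}
We now assume that $\alpha_k\le\alpha_k^{BB2}$ for all $k\ge1$. In this subsection $C$ denotes positive constants that depend only on $n$ and $M$, and $\kappa$ is large in terms of $n$ and $M$. Theorem \ref{thm:ext} gives
\begin{equation}\label{equ:apriori}
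\alpha_k\ge C^{-1}\kappa^{2^{1-n}}\ge2\qquad\text{for all }k.
\end{equation}

The exponent $2/7$ comes from the following balance. A step with scalar $\alpha$ and its next three successors amplify the top component by at least about $\kappa^4/\alpha^7$. Steps no shorter than BB2 can regularly compensate for an amplification of only about $\kappa^2$. Lemma \ref{lem:return} makes the first statement precise, and the three lemmas after it deal with the second.

\begin{lemma}\label{lem:return}
For every $k$, we have $\alpha_{k+1},\alpha_{k+2}\le C\alpha_k^2$ and $\alpha_{k+1}\alpha_{k+2}\alpha_{k+3}\le C\alpha_k^6$.
\end{lemma}
\begin{proof}
Take $k=0$. By \eqref{equ:h} and \eqref{equ:E},
\begin{equation}\label{equ:two}
\alpha_{j+1}\le2\alpha_j+\frac{\gamma\alpha_j^2}{m_j},\qquad\text{and}\qquad E_{j+1}\ge\Big(\frac{\alpha_{j+1}}{2\alpha_j}\Big)^2E_j\quad\text{if }\alpha_{j+1}\ge2\alpha_j.
\end{equation}
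In particular $\alpha_{j+1}\le C\alpha_j^2$. If $\alpha_1\le2\alpha_0$, this yields $\alpha_2\le C\alpha_0^2$. Otherwise $m_1\ge C^{-1}(\alpha_1/\alpha_0)^2$ by \eqref{equ:E}, and $\alpha_2\le2\alpha_1+C\alpha_0^2$. This proves the first claim for every $k$. For the second we distinguish three cases.

\textbf{Case 1}: $\alpha_1\le4M\alpha_0$. The first claim at $k=1$ gives $\alpha_2,\alpha_3\le C\alpha_0^2$.

\textbf{Case 2}: $\alpha_1>4M\alpha_0$ and $\alpha_2\ge2\alpha_1$. Two applications of \eqref{equ:two} give $m_2\ge C^{-1}(\alpha_2/\alpha_0)^2$. Hence $\alpha_3\le2\alpha_2+C\alpha_0^2\le C\alpha_0^2$.

\textbf{Case 3}: $\alpha_1>4M\alpha_0$ and $\alpha_2<2\alpha_1$. By \eqref{equ:two}, $m_0\alpha_1\le2\gamma\alpha_0^2$, so $m_0\le\alpha_1/2$. Let $\langle\cdot\rangle$ be the average over the spectrum with weights $e_i(0)/E_0$. Since $\langle\lambda\rangle=h_0\ge\alpha_1$, $\langle1/\lambda\rangle=1/m_0$ and $\lambda\ge1$,
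\[
\langle(\lambda-\alpha_1)_+\rangle\ge\langle(\alpha_1-\lambda)_+\rangle\ge\Big\langle\frac{\alpha_1-\lambda}{\lambda}\Big\rangle=\frac{\alpha_1}{m_0}-1\ge\frac{\alpha_1}{2m_0}.
\]
For $\lambda\ge\alpha_1$ we have $|1-\lambda/\alpha_0|\ge\alpha_1/(2\alpha_0)$. Consequently
\[
\frac{E_2}{E_0}\ge\frac{\langle(\lambda-\alpha_1)_+^2\rangle}{4\alpha_0^2}\ge\Big(\frac{\alpha_1}{4\alpha_0m_0}\Big)^2,\qquad m_2\ge\frac{\alpha_1^2}{C\alpha_0^2m_0}.
\]
Thus $\alpha_3\le4\alpha_1+Cm_0\alpha_0^2$, and $\alpha_1\alpha_2\alpha_3\le8\alpha_1^3+C\alpha_1(m_0\alpha_1)\alpha_0^2\le C\alpha_0^6$.
\end{proof}

Next we measure everything from the top of the spectrum. Put
\[
d_i=\kappa-\lambda_i,\qquad\sigma_k=\kappa-\alpha_k,\qquad q_i(k)=e_i(k)/e_1(k).
\]
For $k\ge1$, the bound $\alpha_k\le h_{k-1}<\kappa$ and the iteration become
\begin{equation}\label{equ:reflect}
0<\sum_id_iq_i(k-1)\le\sigma_k\sum_iq_i(k-1),\qquad q_i(k+1)=\Big(1-\frac{d_i}{\sigma_k}\Big)^2q_i(k).
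\end{equation}

\begin{lemma}\label{lem:deep}
There is $\delta\in(0,\frac14]$, depending only on $M$, such that $k\ge1$ and $\sigma_k<\delta$ imply $M\|\g_{k+1}\|\le\sigma_k^{1/4}\|\g_{k-1}\|$.
\end{lemma}
\begin{proof}
Let $\sigma=\sigma_k\le\frac14$, and normalize $\g=\g_{k-1}$ so that $\|\g\|=1$. By \eqref{equ:reflect},
\[
\sum_id_i\lambda_i(\g^{(i)})^2\le\sigma\kappa.
\]
The eigenvalues $\lambda_i\le\kappa/2$ have $d_i\lambda_i\ge\kappa/2$, so they contribute at most $2\sigma\le\frac12$ to $\|\g\|^2$. Stability, applied to the remaining components, gives $\kappa/(2\alpha_{k-1})-1\le\sqrt2M$. Hence $\|I-A/\alpha_{k-1}\|\le5M$. Also $\alpha_k\ge\kappa/2$ and $(d_i-\sigma)^2\le\kappa d_i\lambda_i+\sigma^2$, so
\[
\|(I-A/\alpha_k)\g\|^2=\alpha_k^{-2}\sum_i(d_i-\sigma)^2(\g^{(i)})^2\le5\sigma.
\]
The two matrices commute, and therefore $\|\g_{k+1}\|\le5M\sqrt{5\sigma}$. The claim follows for small $\delta$.
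\end{proof}

Fix this $\delta$, and call an index $k\ge1$ \emph{deep} if $\sigma_k<\delta$. Define the potential
\[
\hat d_i=\max\{d_i,\delta\},\qquad V_k=\max_i\frac{q_i(k)}{\hat d_i^{\,3}}\ge1,\qquad U_k=\max\{V_{k-1},V_k\}.
\]
The next proof applies the induction over eigenvalues of \cite{Raydan,DaiLiao} to the reflected spectrum $\{d_i\}$.

\begin{lemma}\label{lem:bounded}
There is $C_0=C_0(n)\ge1$ such that $U_l\le C_0U_j$ whenever $2\le j<l$ and none of the indices $j-1,\ldots,l-1$ is deep.
\end{lemma}
\begin{proof}
Let $U=U_j$. We show by induction on $i$ that $q_i(k)\le CU\hat d_i^{\,3}$ for $j-1\le k\le l$, with constants depending only on $n$. This is clear for $i=1$, and for $k\in\{j-1,j\}$. Let $j\le k<l$. If $\sigma_k\ge d_i/2$, then $q_i(k+1)\le q_i(k)$. It therefore suffices to bound $q_i(k+1)$ when $\sigma_k<d_i/2$, using only the bounds for smaller $i$.

Write $\sigma=\sigma_k$, $\sigma'=\sigma_{k-1}$, $\tau=\min\{\sigma,\sigma'\}\ge\delta$ and $Z=\sum_rq_r(k-1)$. By \eqref{equ:reflect}, $q_i(k-1)\le\sigma Z/d_i$, and the indices $r$ with $d_r\le2\sigma$ carry at least half of $Z$. One of them has $q_r(k-1)\ge Z/(2n)$. It satisfies $r<i$ and $\hat d_r\le2\sigma$, so $Z\le CU\hat d_r^{\,3}\le CU\sigma^3$.

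If $d_r\le2\sigma'$, the same bound gives $Z\le CU\sigma\sigma'^2$. If $d_r>2\sigma'$, then $\hat d_r=d_r$ and
\[
q_r(k-1)\le4(\sigma'/d_r)^2q_r(k)\le CU\sigma'^2d_r,
\]
so again $Z\le CU\sigma\sigma'^2$. Thus $Z\le CU\sigma\tau^2$ in all cases. Since $\tau\le\sigma<d_i$,
\[
q_i(k+1)\le\Big(\frac{d_i}{\sigma}\Big)^2\Big(\frac{d_i}{\tau}\Big)^2\frac{\sigma Z}{d_i}\le CUd_i^3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:drop}
Let $\eta=1/(4C_0)$. There is $\varepsilon=\varepsilon(n,M)\in(0,1]$ such that $k\ge1$ and $\alpha_k\le\varepsilon\kappa^{2/7}$ imply $U_{k+2}\le\eta U_k$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:return}, the scalars $\alpha_k,\alpha_{k+1},\alpha_{k+2}$ are at most $C\kappa^{4/7}\le\eta\kappa/2$. In particular, no $q_i$ increases in steps $k$ and $k+1$. It suffices to prove $V_{k+1}\le\eta V_k$. If $\lambda_i\le\eta\kappa$, then
\[
\frac{q_i(k+1)}{q_i(k)}=\Big(\frac{\lambda_i-\alpha_k}{\kappa-\alpha_k}\Big)^2\le4\eta^2\le\eta,
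\]
unless this component is already zero.

Let $\lambda_i>\eta\kappa$. A step with scalar $\alpha\le\eta\kappa/2$ multiplies $|\g^{(i)}|$ by at least $\eta\kappa/(2\alpha)$. Take $l=k+4$ if $\alpha_{k+3}\le\eta\kappa/2$, and $l=k+3$ otherwise. In both cases Lemma \ref{lem:return} gives
\[
M\|\g_k\|\ge|\g_l^{(i)}|\ge\frac{(\eta\kappa/2)^4}{\alpha_k\alpha_{k+1}\alpha_{k+2}\alpha_{k+3}}|\g_k^{(i)}|\ge\frac{\kappa^2}{C\varepsilon^7}|\g_k^{(i)}|.
\]
Hence $e_i(k)\le C\varepsilon^{14}\kappa^{-3}E_k$. Since $E_k/e_1(k)\le n\kappa^3V_k$, we get $q_i(k)\le C\varepsilon^{14}V_k$. This is at most $\eta\delta^3V_k\le\eta\hat d_i^{\,3}V_k$ for small $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:BB}
There is $c=c(n,M)>0$ such that, for every $\kappa>1$, each nondegenerate $M$-stable run with $\alpha_k\le\alpha_k^{BB2}$ for all $k\ge1$ has $N\ge c\,\kappa^{2/7}$.
\end{theorem}
\begin{proof}
Since $N\ge1$, we may assume that $\kappa$ is large. Fix a horizon $K$. Below, $O(1)$ may depend on the run but not on $K$. Put
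\[
S=\sum_{k<K}\frac1{\alpha_k},\qquad D=\sum_{k<K,\ k\text{ deep}}\log\frac1{\sigma_k},\qquad L=\#\{k<K:\alpha_k\le\varepsilon\kappa^{2/7}\}.
\]
There are at most $D$ deep indices below $K$. By \eqref{equ:apriori},
\begin{equation}\label{equ:S}
\|\g_K\|\ge|\g_0^{(n)}|\exp(-2S).
\end{equation}
The sequence $\Gamma_k=\sup_{j\ge k}\|\g_j\|$ is nonincreasing, and Lemma \ref{lem:deep} gives $\Gamma_{k+1}\le\sigma_k^{1/4}\Gamma_{k-1}$ at deep indices. Taking logarithms and summing,
\begin{equation}\label{equ:D}
D\le8\log(\Gamma_0/\Gamma_K)\le16S+O(1).
\end{equation}

We now follow $U_k$ through the steps $2\le k<K$, which we divide into three groups.
\begin{enumerate}[(1)]
\item Select greedily $L'\ge L/2-O(1)$ disjoint pairs $\{k,k+1\}$ with $\alpha_k\le\varepsilon\kappa^{2/7}$. By Lemma \ref{lem:drop}, each pair multiplies $U$ by at most $1/(4C_0)$.
\item Among the other steps, take those $k$ for which $k$ or $k-1$ is deep. There are at most $2D$ of them. By \eqref{equ:reflect}, each multiplies $U$ by at most $(\kappa/\sigma_k)^2$. Together they add at most $4D\log(\kappa/\delta)+2D$ to $\log U$.
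\item The remaining steps form at most $L'+2D+1$ intervals. By Lemma \ref{lem:bounded}, each interval multiplies $U$ by at most $C_0$.
\end{enumerate}
It follows that $0\le\log U_K\le-L'\log4+CD\log\kappa+O(1)$. With \eqref{equ:D}, this gives $L\le CS\log\kappa+O(1)$. By \eqref{equ:apriori}, for large $\kappa$,
\[
S\le\frac{K}{\varepsilon\kappa^{2/7}}+C\kappa^{-2^{1-n}}L\le\frac{K}{\varepsilon\kappa^{2/7}}+\frac S2+O(1).
\]
Letting $K\to\infty$ in \eqref{equ:S}, we obtain $\varrho\ge1-4/(\varepsilon\kappa^{2/7})$.
\end{proof}

\section{Periodic step sizes attaining the bounds}\label{sec:examples}
In this section we list the eigenvalues in increasing order, $1=\mu_0<\mu_1<\cdots<\mu_{n-1}=\kappa$, and index the components accordingly. Put $W_j(k)=\mu_j(\g_k^{(j)}/\g_k^{(0)})^2$, so that $W_0=1$ and
\begin{equation}\label{equ:mh}
m_k=\frac{\sum_jW_j(k)}{\sum_jW_j(k)/\mu_j}\le\sum_jW_j(k),\qquad h_k=\frac{\sum_j\mu_jW_j(k)}{\sum_jW_j(k)}.
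\end{equation}
For scalars of period $\ell$, let $\Pi(\lambda)=\prod_{k<\ell}(1-\lambda/\alpha_k)$.

\begin{property}\label{prop:periodic}
Suppose that all $\alpha_k>1$ and that
\begin{equation}\label{equ:close}
|\Pi(\mu_j)|=\Pi(1)\qquad(1\le j\le n-1).
\end{equation}
Then each $W_j$, $j\ge1$, has period $\ell$, and the choice of $\g_0$ can give it any positive value at one chosen time. The resulting run is nondegenerate and has $N\le\ell\alpha_0$. It is $M$-stable if $\sum_{j\ge1}W_j(k)/\mu_j\le\gamma$ for all $k$.
\end{property}
\begin{proof}
Over one period, every component is multiplied in modulus by $\Pi(1)\in(0,1-1/\alpha_0]$. Hence $\varrho\le1-1/(\ell\alpha_0)$. Stability follows because $|\g_k^{(0)}|$ decreases and $\|\g_k\|^2=(\g_k^{(0)})^2\big(1+\sum_{j\ge1}W_j(k)/\mu_j\big)$.
\end{proof}

In the next two proofs, the scalars depend on $\boldsymbol\delta\in[0,\frac12]^{n-1}$ in such a way that $|\Pi(\mu_j)|=\delta_j^{r_j}Q_j(\boldsymbol\delta)$. Here $r_j\in\{1,2\}$, and $Q_j$ is continuous and tends to infinity uniformly on the cube. Brouwer's theorem, applied to the map with coordinates $(\Pi(1)/Q_j)^{1/r_j}$, then gives a solution of \eqref{equ:close} with $0<\delta_j\to0$.

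\begin{theorem}\label{thm:BBupper}
For fixed $n\ge3$ and $M>1$, we have $\NN_{\rm BB}=\Theta(\kappa^{2/7})$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:BB} is the lower bound. For the upper bound it suffices to treat $n=3$, because eigenvalues may be repeated. Put
\[
\zeta=\tfrac12\min\{\gamma,1\},\qquad t=\kappa^{1/7},\qquad\beta=(512\zeta^{-5})^{1/7}t^2,\qquad\mu=\mu_1=\tfrac12\zeta\beta^2.
\]
Then $\mu\asymp t^4$ and $\beta\mu^3=64\kappa^2/\zeta^2$. Repeat the seven scalars
\[
\beta,\quad\frac\mu2,\quad\frac{\mu}{1+\delta_1},\quad\frac\mu2,\quad\frac\kappa2,\quad\frac{\kappa}{1+\delta_2},\quad\frac{\kappa}{1+\delta_2}.
\]
Here $r_1=1$, $r_2=2$, $Q_1\sim\mu/\beta$ and $Q_2\sim4(1+\delta_1)\kappa^4/(\beta\mu^3)$. So \eqref{equ:close} has a solution with
\[
\delta_1\sim\beta/\mu,\qquad\delta_2\sim4/(\zeta\kappa).
\]
Prescribe $W_1(0)=2$ and $W_2(4)=\zeta\kappa$. Multiplying out the step factors and using \eqref{equ:mh}, we obtain the following table.
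\begin{center}
\begin{tabular}{cccccc}
\toprule
$k$&$W_1(k)\sim$&$W_2(k)$&$m_k$&$\alpha_{k+1}$&lower bound on $h_k$\\
\midrule
$0$&$2$&$\asymp t^{-21}$&$\sim3$&$\mu/2$&$(\frac23-o(1))\mu$\\[2pt]
$1$&$\zeta\mu$&$\asymp t^{-11}$&$\sim\frac{\zeta}{1+\zeta}\mu$&$\mu-(1+o(1))\beta$&$\mu-O(1)$\\[2pt]
$2$&$\zeta\mu$&$\asymp t^{-5}$&$\sim\frac{\zeta}{1+\zeta}\mu$&$\mu/2$&$\mu-O(1)$\\[2pt]
$3$&$2$&$\asymp t$&$\asymp t$&$\kappa/2$&$(1-o(1))\kappa$\\[2pt]
$4,5$&$2$&$\sim\zeta\kappa$&$\sim\frac{\zeta}{1+\zeta}\kappa$&$\kappa-(4+o(1))/\zeta$&$\kappa-(3+o(1))/\zeta$\\[2pt]
$6$&$2$&$\asymp t^{-7}$&$\sim3$&$\beta$&$(\frac23-o(1))\mu$\\
\bottomrule
\end{tabular}
\end{center}
Since $\zeta/(1+\zeta)\le\frac13$, every row has $m_k\le\alpha_{k+1}\le h_k$ for large $\kappa$. Also $W_1/\mu+W_2/\kappa\le\zeta+o(1)\le\gamma$. By Property \ref{prop:periodic}, the run is $M$-stable and $N\le7\beta$.
\end{proof}

In this example, the requirement $\alpha_{k+1}\le h_k$ in rows $4$ and $5$ limits how far the top component can be reduced. The RIGHT scalar removes that limit.

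\begin{theorem}\label{thm:extupper}
For each $n\ge2$ there is $C_n$ such that, for all $\kappa>1$ and $M\ge1$,
\[
80^{1-n}\max\{1,B\}\le\NN_{\rm ext}\le C_n\max\{1,B\}.
\]
The upper bound is achieved by runs with $\alpha_k\in[\alpha_k^{BB1},\alpha_k^R]$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:ext} with $p=2$ and from $N\ge1$. For the upper bound we use two independent parameters $T$ and $\beta$. Asymptotic notation refers to $\min\{T,\beta\}\to\infty$, with constants depending only on $n$. For $1\le j\le n-1$, put
\[
\mu_j=\beta T^{2^j-1},\qquad T_j=T^{2^{j-1}},\qquad\nu_j=\frac{\mu_j}{1-\delta_j}.
\]
Then $T_1=\mu_1/\beta$, $T_j=\mu_j/\mu_{j-1}$ for $j\ge2$, and $T_j^2/\mu_j=T/\beta$ for all $j$. Repeat the $2n$ scalars
\[
\beta,\quad\nu_1,\ \nu_1,\quad\mu_1/2,\quad\nu_2,\ \nu_2,\quad\ldots,\quad\nu_{n-1},\ \nu_{n-1}.
\]
The first occurrence of $\nu_j$ has index $k_j$, where $k_1=1$ and $k_j=2j$ for $j\ge2$.

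We have $r_j=2$ and $Q_1\sim T$. For $j\ge2$, at least four scalars precede $\nu_j$, and each contributes a factor of at least $T_j/2-1$ to $Q_j$. The later factors tend to $1$. So \eqref{equ:close} has a solution with $\delta_1^2\sim1/T$ and $\delta_j^2=O(T_j^{-4})$ for $j\ge2$. Prescribe $W_1(0)=2$, and $W_j(k_j-1)=6$ for $j\ge2$. Within the period $0\le k<2n$ we then have
\begin{gather*}
W_1(1)\sim2T^2,\qquad W_1(2)\sim2T,\qquad W_1(k)\sim2\quad(k\ge3),\\
W_2(k_2)\sim24T_2^2,\qquad W_j(k_j)\sim6T_j^2\quad(j\ge3),\\
W_j(k)=O(T_j^{-2})\quad(j\ge2,\ k\ne k_j-1,k_j).
\end{gather*}
Hence $\sum_{j\ge1}W_j(k)/\mu_j\le25T/\beta$. Using \eqref{equ:mh}, we check that $m_k\le\alpha_{k+1}\le h_k(1+\sin\theta_{k+1})$ at every $k$.
\begin{enumerate}[(1)]
\item $k=k_j-1$, where $\alpha_{k+1}=\nu_j\sim\mu_j$. Here $m_k=O(1)$ and $h_k\ge(\frac23-o(1))\mu_j$. Thus $\sin\theta_{k+1}\to1$ and $\alpha_{k+1}^R\ge(\frac43-o(1))\mu_j$.
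\item $k=k_j$, where again $\alpha_{k+1}=\nu_j$. Here $W_j\asymp T_j^2$, $\sum_{i\ne j}W_i=O(1)$ and $\sum_{i\ne j}\mu_iW_i=O(\mu_j)$. With $y=1/(1+W_j/\mu_j)$, we get
\[
h_k=\mu_j(1+O(T^{-2})),\qquad m_k\le\mu_j(1-y+O(T^{-2})).
\]
As $W_j/\mu_j=O(T/\beta)$, we have $Ty\to\infty$. Hence $m_k<\mu_j<\nu_j$ and $\sqrt T\sin\theta_{k+1}\to\infty$, whereas $\nu_j/h_k-1=O(T^{-1/2})$.
\item $k=2$, where $\alpha_3=\mu_1/2$. Here $m_2=O(T)=o(\mu_1)$ and $h_2\ge(1-o(1))\mu_1$.
\item $k=2n-1$, where $\alpha_{2n}=\beta$. Here $m_k=O(1)$ and $h_k\ge(\frac23-o(1))\mu_1$.
\end{enumerate}
Consequently there is $C'=C'(n)\ge1$ with the following property. Whenever $T,\beta\ge C'$ and $25T/\beta\le\gamma$, the run lies in $[\alpha_k^{BB1},\alpha_k^R]$, is $M$-stable, and has $N\le2n\beta$.

Given $\kappa$ and $M$, take $\beta=\max\{C',50B\}$ and define $T$ by $\kappa=\beta T^{2^{n-1}-1}$. If $T<C'$, then $\kappa=O(\beta)$, and the run of Remark \ref{rem:eq} suffices. If $T\ge C'$, then $B\le\kappa/50$, which forces $\gamma\kappa\ge1$. In that case
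\[
\beta\ge50B\ge\kappa\Big(\frac{25}{\gamma\kappa}\Big)^{1-2^{1-n}},
\]
and the inequality between the outer terms is equivalent to $25T/\beta\le\gamma$.
\end{proof}

For $M=1$, the exponential dependence on $n$ in the lower bound cannot be avoided.

\begin{theorem}\label{thm:dim}
If $n\ge3$, $M=1$ and $1<\kappa<2^{n-1}$, then $\NN_{\rm ext}=1$.
\end{theorem}
\begin{proof}
Fix $\mu_j=\kappa^{j/(n-1)}$, and repeat the scalars $\alpha_{2j}=\alpha_{2j+1}=\mu_j/(1-\delta_j)$ for $0\le j<n$. Near $\boldsymbol\delta=0$ we have $|\Pi(\mu_j)|=\delta_j^2Q_j$ with $Q_j$ continuous and positive. As $\delta\to0$, Brouwer's theorem gives $\delta_j\asymp\delta$ with $|\Pi(\mu_j)|=\delta^2$ for all $j$. Then $\varrho=\delta^{1/n}\to0$.

Start from $\g_0^{(j)}=\delta^{2j/n}$. Steps $2j$ and $2j+1$ each multiply component $j$ by $\delta_j$, and the other components by factors of order $1$. Reading component indices modulo $n$, we see that component $j$ dominates both $\g_{2j-1}$ and $\g_{2j}$. In each of these vectors, the relative size $\xi$ of the remaining part satisfies $\xi\to0$ and $\delta/\xi=O(\delta^{1-2/n})\to0$. The corresponding BB scalars are $\mu_j(1+O(\xi^2))$, while $\sin\theta\asymp\xi$. Hence $\alpha_k\in[\alpha_k^L,\alpha_k^R]$ for all $k\ge1$. Finally,
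\[
\frac{\|\g_{2j+1}\|}{\|\g_{2j}\|}\to0,\qquad\frac{\|\g_{2j+2}\|}{\|\g_{2j+1}\|}\to\Big|1-\frac{\mu_{j+1}}{\mu_j}\Big|<1,
\]
so the run is $1$-stable for small $\delta$.
\end{proof}

\section{The sharp constant in two dimensions}\label{sec:plane}
We return to the setting of \cite{Xu}, with $n=2$ and $M=1$, and to the notation of Section \ref{sec:basic}. Put $\tau_k=\kappa/\alpha_k$ and $v_k=e_2(k)/e_1(k)$, so that $h_k=(\kappa+v_k)/(1+v_k)$. For a nondegenerate $1$-stable run in the extended range with $\kappa\ge52$, Lemma \ref{lem:gap} gives $\tau_k\le13$. Then $h_k\ge\alpha_{k+1}/2\ge\kappa/26$, so $v_k\le50$. In particular, $\sin\theta_k\to1$ uniformly as $\kappa\to\infty$. In this limit the iteration, monotonicity and the bound $\alpha_{k+1}\le\alpha_{k+1}^R$ become
\begin{equation}\label{equ:limit}
v_{k+1}(\tau_k-1)^2=v_k,\qquad 0\le\tau_k\le2(1+v_k)\le4\tau_{k+1},\qquad v_k\ge0.
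\end{equation}
Let $x_*=5+2\sqrt3<8.465$. Starting from $v_0=x_*/2-1$, this system has the solution of period three
\begin{equation}\label{equ:cycle}
\tau_0=x_*,\qquad\tau_1=\frac{x_*}4,\qquad\tau_2=1+\frac1{(\tau_0-1)(\tau_1-1)},
\end{equation}
whose mean is $\bar\tau=(85+50\sqrt3)/44=3.9000\ldots$.

\begin{lemma}\label{lem:mean}
There is an absolute constant $C$ such that every infinite solution of \eqref{equ:limit} satisfies $\sum_{k<K}\tau_k\le K\bar\tau+C$ for all $K$.
\end{lemma}
\begin{proof}
Call $k$ \emph{large} if $\tau_k>\bar\tau$, and \emph{small} if $\tau_k<2$. For a large $k$ put $u=\tau_k-1$. By \eqref{equ:limit}, $1+u^2v_{k+1}\le4(1+v_{k+1})$. Thus
\begin{equation}\label{equ:large}
v_{k+1}\le\frac3{u^2-4}<0.7,\qquad v_k\ge\frac{\tau_k}2-1>0.95.
\end{equation}
With $v_k=u^2v_{k+1}$, these bounds give $(u+1)(u^2-8u+4)\le0$, that is, $\tau_k\le x_*$.

Let two successive large indices be $0$ and $l$, and put $x=\tau_0$, $y=\tau_l$ and $w=\frac34x+\frac14y\le x_*$. It suffices to prove
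\begin{equation}\label{equ:block}
w+\sum_{0<k<l}\tau_k\le l\bar\tau
\end{equation}
and to sum over such blocks. By \eqref{equ:large},
\[
\omega:=\prod_{0<k<l}|\tau_k-1|=\sqrt{v_1/v_l}<1,
\]
so the block contains a small index. Every interior index that is not small has $\tau_k\le\bar\tau$ and $|\tau_k-1|\ge1$. If there are at least three small indices, \eqref{equ:block} follows from $x_*+6<4\bar\tau$. Three cases remain.

\textbf{Case 1}: there are two small indices. Their values sum to at most $3+\omega$, so we need $w+\omega\le8.7$. This is clear if $w\le7.7$. Otherwise $x>7.44$ and $y>5.4$. Then \eqref{equ:large} gives $\omega<0.22$, and $x_*+0.22<8.7$.

\textbf{Case 2}: the only small index is $1$. Then $\tau_1\le1+\omega$, and it suffices to show $\frac34x+\omega\le4.68$. For $\omega\le0.42$ this follows from $x\le4\tau_1$. For $\omega>0.42$ we use
\[
0.95\,\omega^2(x-1)^2\le v_0\le2\tau_1-1\le1+2\omega,
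\]
which gives $x<4.32$ and hence $\frac34x+\omega<4.24$.

\textbf{Case 3}: the only small index is some $k\ge2$. Put $v=v_1$. Then $2\le\tau_1\le2+2v$ and $\tau_k\le1+\omega/(\tau_1-1)$. Since $t+\omega/(t-1)$ increases for $t\ge2$, it suffices to show
\[
H:=\frac34x+\frac14y+3+2v+\frac{\sqrt v}{(1+2v)\sqrt{y/2-1}}\le3\bar\tau.
\]
The function $H$ increases in $y\ge\bar\tau$, so take $y=x_*$. Let $v_*=3/((x_*-1)^2-4)=0.0580\ldots$. At $(x,v)=(x_*,v_*)$ we recover \eqref{equ:cycle}, and $H=3\bar\tau$. For $v\le v_*$, the function $H$ increases in $x$ and in $v$, so the claim holds.

For $v_*\le v\le0.7$, use $x\le1+\sqrt{4+3/v}$, and bound the last term of $H$ by $v/v_*$ times its value at $v_*$. The resulting upper bound is convex in $v$. It equals $3\bar\tau$ at $v_*$ and is less than $11$ at $0.7$.
\end{proof}

\begin{theorem}\label{thm:plane}
For $n=2$ and $M=1$, we have $\NN_{\rm ext}\sim\dfrac{44\,\kappa}{85+50\sqrt3}$ as $\kappa\to\infty$.
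\end{theorem}
\begin{proof}
Fix $K$. For large $\kappa$, any $K$ consecutive values $\tau_k$ of a nondegenerate $1$-stable run in the extended range sum to at most $K\bar\tau+C+1$. Otherwise a diagonal subsequence of shifted runs would converge to a solution of \eqref{equ:limit} that violates Lemma \ref{lem:mean}. Since $K$ is arbitrary and $\g_{k+1}^{(2)}=(1-\tau_k/\kappa)\g_k^{(2)}$, we obtain $\varrho\ge1-(\bar\tau+o(1))/\kappa$ uniformly over these runs.

Conversely, take $v_0$ slightly below $x_*/2-1$, and then $\tau_0$ slightly below $2(1+v_0)$. The value $v_1=v_0/(\tau_0-1)^2$ satisfies $1+v_0<4(1+v_1)$, so we may choose $\tau_1$ strictly between $(1+v_0)/2$ and $2(1+v_1)$. Define $\tau_2$ as in \eqref{equ:cycle}. This periodic solution satisfies the inequalities in \eqref{equ:limit} strictly, and its mean $\tau$ is as close to $\bar\tau$ as we wish. For large $\kappa$, a change of $O(1/\kappa)$ in $\tau_2$ makes \eqref{equ:close} hold. By strictness and $m_k=O(1)$, the resulting run is $1$-stable and lies in the extended range. It has $\varrho=1-(\tau+o(1))/\kappa$.
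\end{proof}

Compared with the cost $(\kappa+1)/2$ of the equilibrium in \cite{Xu}, the best possible gain thus tends to $\bar\tau/2\approx1.95$.

\section{Conclusions and Discussion}
For nondegenerate runs on quadratics of fixed dimension, we have found the best-case order of the cost of stability in three step size ranges. A monotone gradient norm forces a cost of order at least $\kappa$ throughout the extended range. For LEFT and ML, this remains true under any fixed overshoot factor. With a fixed factor $M>1$ and $n\ge3$, the exponent for the original BB range stays at $2/7$, while the RIGHT extension lowers it to $2^{1-n}$. By Theorem \ref{thm:ext}, enlarging the range by a further constant factor does not lower it again.

Our examples use special spectra, starting points and steps. They establish sharpness, but they are not practical algorithms. Rules that take the largest of several earlier BB2 scalars, such as the one in \cite{FZZ}, can leave all the ranges studied here. It would be interesting to know how their memory changes the trade-off \eqref{equ:tradeoff}.

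\end{document}
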